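\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Quickest Anomaly Detection under a Convergence Assumption:\\ A Short Fixed-Time Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heydari and Tajer proposed an adaptive rule for choosing which buses of a power grid to measure when testing for an anomaly. Their main theorem states that, for two hypotheses and an unbounded grid, the rule minimizes the expected number of measurements to first order as the error probability vanishes. Their argument assumes that the normalized log-likelihood ratio converges completely to a positive constant that is the same for all selection rules. This paper gives a short, self-contained proof of the theorem under weaker, one-sided conditions. The likelihood ratio is used only at deterministic times, and all competing strategies are handled by concatenating them into one selection rule. An example shows that the theorem fails if no assumption is made.
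\end{abstract}

\section{Introduction}

A fault in a transmission network changes the correlation among the voltage angles at its buses. Since measuring every bus is costly, an operator may measure them one at a time, letting the data determine where to look next and when to stop. Heydari and Tajer~\cite{HT} designed a look-ahead rule for this purpose, motivated by Chernoff's sequential design of experiments~\cite{Chernoff} and developed further in~\cite{HTP}. For two hypotheses, they showed that the look-ahead can be confined to neighboring buses, and that the rule is asymptotically optimal under a convergence assumption introduced in their Appendix~B. The latter is their main result~\cite[Theorem~2]{HT} and the subject of this paper.

The relevant lower bounds on the delay fall into two classes, according to the time at which the measure is changed. The first class extends Wald's analysis~\cite{Wald} to dependent data~\cite{Lai,Tar98,FT,Tar24}, and includes the proof in~\cite{HT}. The measure is changed at the random stopping time, and the stopped log-likelihood ratio is bounded by its running maximum. A separate argument then controls this maximum through almost sure convergence. The simplest proof of this kind that we know is that of Fellouris and Tartakovsky~\cite[Theorems~3.1 and~4.1]{FT}, which treats a fixed order of observation.

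In the second class the measure is changed at a deterministic time, as in information-spectrum converses~\cite{Han}. Garivier and Kaufmann~\cite[Lemma~3 and Theorem~4]{GK} apply this device to sequential tests with independent data, and~\cite{Pred} uses it to avoid a maximal condition in change detection. For independent arms, adaptive sampling can also be bounded by rerunning an algorithm on fresh data~\cite{DS}. A grid, in which each bus holds one value and the values are dependent, offers no fresh copies.

Adaptive selection in a grid raises one more difficulty. The best competing selection rule may change with the error level, whereas convergence is assumed for each rule separately. The remainder term in the lower bound of~\cite{HT} depends on the rule, and no uniformity is established there.

This paper proves the theorem, under one-sided conditions implied by the assumption of~\cite{HT}, from one elementary inequality. The proof needs no likelihood ratio identity at a random time, no running maximum, no almost sure convergence, and no last-exit time. We take the fixed-time change of measure from~\cite{GK} and the tail-sum upper bound from~\cite{FT}. The step that we add is to run a sequence of competitors one after another as a single selection rule, so that the assumption is invoked only once and uniformity is never needed. The model is reviewed in Section~\ref{sec:pre} and the problem is formalized in Section~\ref{sec:problem}. Section~\ref{sec:rules} states both theorems of~\cite{HT}, and Section~\ref{sec:case} examines the assumption. The proof of the main theorem is contained in Appendix~\ref{app:main}.

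\section{Preliminaries}\label{sec:pre}

\subsection{Statistical Model of Bus Measurements}

The analysis in~\cite{HT} lets the size of the grid tend to infinity, so we index the buses by $\mathbb{N}$. Bus $i$ holds a measurement $\theta_i$. Under hypothesis $\mathsf{H}_u$, $u\in\{0,1\}$, the measurements have law $\Pp_u$, and every finite list $s$ of distinct buses has a positive joint density $f_u(\cdot\,;s)$. The main theorem uses nothing else about the model, and the $\theta_i$ may be vectors.

The Gaussian model of~\cite{HT} is the following special case. Let $\N_i$ be the finite set of neighbors of bus $i$, and let $x_{ij}$ be the reactance of line $(i,j)$. Define
\begin{equation}\label{eq:r}
r_{ij}=\frac{1/x_{ij}}{\sum_{k\in\N_i}1/x_{ik}}\quad\text{for } j\in\N_i\ ,\qquad r_{ij}=0\quad\text{otherwise}\ ,
\end{equation}
where $r_{ij}<1$ is assumed. A reference bus with angle zero enters the denominator in~\eqref{eq:r} and is then removed. The measurements have mean $\bar{\bm\theta}$. Their covariance is $\bm I-\bm Q_0$ under $\mathsf{H}_0$, where $\bm Q_0=[r_{ij}]$, and $\bm I$ under $\mathsf{H}_1$.

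\subsection{Selection Rules and Likelihood Ratios}

A \emph{selection rule} $\psi$ chooses at each time $t\ge1$ an unread bus $\psi(t)$, as a measurable function of the earlier readings. Let $\psi_t$ list the first $t$ buses, let $\bm\theta_t$ list their measurements, and let $\F_t^\psi$ be the $\sigma$-field that these generate. The log-likelihood ratio in favor of $\mathsf{H}_u$ is
\[
L_u^\psi(t)=\log\frac{f_u(\bm\theta_t;\psi_t)}{f_{1-u}(\bm\theta_t;\psi_t)}\ .
\]
For every deterministic $t$, every $A\in\F_t^\psi$, and every $x\in\mathbb{R}$,
\begin{equation}\label{eq:key}
\Pp_u\big(A\cap\{L_u^\psi(t)\le x\}\big)\;\le\; e^{x}\,\Pp_{1-u}(A)\ .
\end{equation}
To see this, split the event on the left according to the countably many values $s$ of $\psi_t$. Each piece is determined by the measurements at the buses in $s$, and $f_u(\cdot\,;s)\le e^xf_{1-u}(\cdot\,;s)$ on it. Integrating and summing over $s$ gives~\eqref{eq:key}.

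\section{Quickest Detection of Anomalies}\label{sec:problem}

A \emph{strategy} $(\psi,\tau,\delta)$ consists of a selection rule, a stopping time of $(\F_t^\psi)$ that is almost surely finite under both hypotheses, and a decision $\delta\in\{0,1\}$ based on the data up to time $\tau$. Given fixed priors $\pi_0,\pi_1>0$ and $\beta\in(0,1)$, the strategy is \emph{$\beta$-feasible} if
\[
\mathsf{P_e}=\pi_0\Pp_0(\delta=1)+\pi_1\Pp_1(\delta=0)\le\beta\ .
\]
The optimal delay under $\mathsf{H}_u$ is
\[
D_u(\beta)=\inf\big\{\E_u\{\tau\}\ :\ (\psi,\tau,\delta)\text{ is $\beta$-feasible}\big\}\ .
\]
For a given rule $\psi^o$, we write $D_u^o(\beta)$ for the same infimum with $\psi=\psi^o$ held fixed. Throughout, $b=\log(1/\beta)$.

\section{Optimal Decision Rules}\label{sec:rules}

\subsection{Bus Selection Rule}

In the Gaussian model, let $i$ be a bus that is unread before time $t$, and let $\cS$ be a finite set of unread buses containing $i$. The metrics of~\cite{HT} can be written as
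\begin{equation}\label{eq:metric}
M_i^u(t,\cS)=\frac12\sum_{j\in\psi_{t-1}}\Big[g_u(r_{ij})+\frac{r_{ij}^2\big((\theta_j-\bar\theta_j)^2-1\big)}{(1-r_{ij}^2)^u}\Big]+\frac{1}{2|\cS|}\sum_{j\in\cS}g_u(r_{ij})\ ,
\end{equation}
where
\begin{equation}\label{eq:g}
\begin{aligned}
g_0(r)&=-\log(1-r^2)=\sum_{k\ge1}\frac{r^{2k}}{k}\ ,\\
g_1(r)&=\log(1-r^2)+\frac{2r^2}{1-r^2}=\sum_{k\ge1}\Big(2-\frac1k\Big)r^{2k}\ .
\end{aligned}
\end{equation}
The \emph{look-ahead rule} takes $\mathsf{H}_u$ to be the maximum likelihood hypothesis at time $t-1$, and reads a bus $i$ that maximizes $\max_{\cS}M_i^u(t,\cS)$. As in~\cite{HT}, a maximizing bus is taken to exist. Ties are broken in any fixed way. The first theorem of~\cite{HT} localizes the search over $\cS$.

\begin{theorem}\label{thm:local}
For the metrics~\eqref{eq:metric} with weights~\eqref{eq:r}, the value of $\max_{\cS}M_i^u(t,\cS)$ is unchanged by the restriction $\cS\subseteq\N_i\cup\{i\}$. Hence the maximizing buses are unchanged as well.
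\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Stopping Time and Decision Rule}

A selection rule $\psi^o$ is combined with Wald's test,
\begin{equation}\label{eq:sprt}
\tau_o=\inf\big\{t\ge1:\ |L_1^{\psi^o}(t)|\ge b\big\}\ ,\qquad
\delta_o=\begin{cases}1&\text{if }L_1^{\psi^o}(\tau_o)\ge b\\ 0&\text{if }L_1^{\psi^o}(\tau_o)\le -b\end{cases}\ .
\end{equation}
The assumption in~\cite[Appendix~B]{HT}, which is applied there to data-dependent sequences of buses, is that there are constants $I_0,I_1\in(0,\infty)$ for which $L_u^\psi(t)/t$ converges completely to $I_u$ under every rule. That is,
\begin{equation}\label{eq:HT}
\sum_{t\ge1}\Pp_u\big(|L_u^\psi(t)/t-I_u|>\epsilon\big)<\infty\qquad\text{for all }\psi,\ \epsilon>0,\ u\in\{0,1\}\ .
\end{equation}
We need only two consequences of~\eqref{eq:HT}: no rule gathers evidence faster than $I_u$, and $\psi^o$ attains this rate.

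\begin{theorem}\label{thm:main}
Let $\psi^o$ be a selection rule and let $I_0,I_1\in(0,\infty)$. Suppose that for $u\in\{0,1\}$:
\begin{itemize}
\item[\rm(C1)] $\Pp_u\big(L_u^\psi(t)>ct\big)\to0$ as $t\to\infty$, for each selection rule $\psi$ and each $c>I_u$;
\item[\rm(C2)] $\sum_{t\ge1}\Pp_u\big(L_u^{\psi^o}(t)<ct\big)<\infty$ for each $c<I_u$.
\end{itemize}
Then $(\psi^o,\tau_o,\delta_o)$ is $\beta$-feasible, and for $u\in\{0,1\}$, as $\beta\to0$,
\[
D_u(\beta)\;\sim\;D_u^o(\beta)\;\sim\;\E_u\{\tau_o\}\;\sim\;\frac{\log(1/\beta)}{I_u}\ .
\]
In particular, under~\eqref{eq:HT} the look-ahead rule satisfies $D_u(\beta)/\E_u\{\tau_o\}\to1$ and $D_u(\beta)/D_u^o(\beta)\to1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\noindent The last sentence is~\cite[Theorem~2]{HT}, whether the stopping time in its denominator is Wald's or is itself optimized.

\section{Case Study: Role of the Assumption}\label{sec:case}

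This section is not needed for Theorem~\ref{thm:main}. The assumption~\eqref{eq:HT} is very restrictive. If $\bm I-\bm Q_0$ is taken literally as the covariance, a rule that reads only pairwise non-adjacent buses has $L_u^\psi(t)=0$ for all $t$, which violates~\eqref{eq:HT}. This is the reason for stating Theorem~\ref{thm:main} under (C1) and (C2), which such wasteful rules do not violate. Like~\cite{HT}, we do not verify the conditions for the look-ahead rule on any particular grid.

The assumption appears in the proof of~\cite[Theorem~2]{HT} but not in its statement. The next result shows that it cannot simply be omitted.

\begin{theorem}\label{thm:example}
For every $\epsilon>0$ there is an infinite connected grid, with the Gaussian model of Section~\ref{sec:pre}, on which the look-ahead rule $\psi^o$ satisfies $\limsup_{\beta\to0}D_u(\beta)/D_u^o(\beta)<\epsilon$ for both $u\in\{0,1\}$.
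\end{theorem}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\section{Conclusion}

The asymptotic optimality theorem of Heydari and Tajer has been proved under one-sided conditions implied by their convergence assumption. One fixed-time inequality controls both the error probability of Wald's test and the delay of every competitor, once the competitors are concatenated into a single rule. It remains open for which grids the look-ahead rule meets these conditions.

\appendix

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

Delete from $\cS$ all buses outside $\N_i\cup\{i\}$. The first sum in~\eqref{eq:metric} does not involve $\cS$. The second sum is unchanged, because each deleted term is $g_u(0)=0$, and it is nonnegative by~\eqref{eq:g}. Since $|\cS|$ does not increase, $M_i^u(t,\cS)$ does not decrease. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

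Fix $u\in\{0,1\}$, and write $I=I_u$ and $L^\psi=L_u^\psi$.

\paragraph{Upper bound.} Let $0<c<I$. If $t\ge b/c$ and $\tau_o>t$, then $L^{\psi^o}(t)<b\le ct$. Hence
\[
\E_u\{\tau_o\}=\sum_{t\ge0}\Pp_u(\tau_o>t)\le\frac bc+1+\sum_{t\ge1}\Pp_u\big(L^{\psi^o}(t)<ct\big)\ .
\]
The last sum does not depend on $\beta$ and is finite by (C2). Therefore $\tau_o$ is almost surely finite, and letting $c\uparrow I$ gives $\limsup_{\beta\to0}\E_u\{\tau_o\}/b\le1/I$.

\paragraph{Feasibility.} On the event $B_t=\{\tau_o=t,\ \delta_o\ne u\}$ we have $L^{\psi^o}(t)\le-b$, so~\eqref{eq:key} gives $\Pp_u(B_t)\le\beta\,\Pp_{1-u}(B_t)$. Summing over these disjoint events gives $\Pp_u(\delta_o\ne u)\le\beta$. This holds for both values of $u$, so $\mathsf{P_e}\le\beta$ and
\[
D_u(\beta)\le D_u^o(\beta)\le\E_u\{\tau_o\}\ .
\]

\paragraph{Lower bound.} It remains to show that $\lambda=\liminf_{\beta\to0}D_u(\beta)/b$ is at least $1/I$. Choose $\beta_k=e^{-b_k}\to0$ and $\beta_k$-feasible strategies $(\psi^k,\tau_k,\delta_k)$ with $\E_u\{\tau_k\}/b_k\to\lambda$. Both error probabilities of the $k$-th strategy are at most $C\beta_k$, where $C=1/\min\{\pi_0,\pi_1\}$. Fix $c>c'>I$ and set $n_k=\lfloor b_k/c\rfloor$. By passing to a subsequence, we may assume that $n_k$ grows so fast that $N_k=n_1+\dots+n_k$ satisfies $N_k/n_k\to1$.

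Let $\psi$ be the rule that runs $\psi^1$ for $n_1$ steps, then runs $\psi^2$ from its start for $n_2$ steps, and so on. When $\psi^k$ requests a bus that has already been read, $\psi$ hands it the stored value and spends that step on the first unread bus. By time $N_k$, the rule $\psi$ has seen everything that $\psi^k$ sees by time $n_k$. Hence
\[
A_k=\{\tau_k\le n_k,\ \delta_k=u\}\in\F^{\psi}_{N_k}\ ,\qquad\text{and}\qquad \Pp_{1-u}(A_k)\le C\beta_k\ .
\]
Applying~\eqref{eq:key} to $\psi$ with $t=N_k$ and $x=c'N_k$, and using $\beta_k\le e^{-cn_k}$, we obtain
\[
\Pp_u(\tau_k\le n_k)\;\le\;C\beta_k+\Pp_u(A_k)\;\le\;C\beta_k+Ce^{c'N_k-cn_k}+\Pp_u\big(L^\psi(N_k)>c'N_k\big)\ .
\]
The right side tends to zero: the middle term because $c'<c$ and $N_k/n_k\to1$, and the last term by (C1) for the single rule $\psi$. Thus $\E_u\{\tau_k\}\ge(1-o(1))\,n_k$, which gives $\lambda\ge1/c$. Letting $c\downarrow I$ concludes the proof. \qed

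\medskip
\noindent\emph{Remark.} The same proof covers strategies that use a random seed independent of the data. Inequality~\eqref{eq:key} and condition (C1) extend to such rules by conditioning on the seed, with dominated convergence for (C1), and the concatenated rule uses the seeds of all the $\psi^k$.

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

Take infinitely many disjoint pairs and infinitely many disjoint triangles of buses, with reactance $1$ on their lines. Join every bus to the reference bus, with reactance $3$ for buses in pairs and $1/\eta$ for buses in triangles, where $\eta>0$. By~\eqref{eq:r}, the weight is $3/4$ within a pair and $r=1/(2+\eta)<1/2$ within a triangle. The pairs and triangles are independent blocks under both hypotheses. Under $\mathsf{H}_0$, the covariance of a pair has eigenvalues $1/4$ and $7/4$, and that of a triangle has eigenvalues $1-2r$, $1+r$, and $1+r$.

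The maximized metric of a bus is $g_u(3/4)/4$ in an untouched pair and $g_u(r)/3$ in an untouched triangle. By~\eqref{eq:g}, $g_u(3/4)\ge\frac94\,g_u(r)$, so the former is strictly larger for both values of $u$. An untouched pair is always available, and therefore the look-ahead rule never enters a triangle.

Now consider two auxiliary problems in which each step reads an entire block: one with pairs only and one with triangles only. In each, every selection rule gives a log-likelihood ratio with i.i.d.\ increments of finite variance. Their mean under $\mathsf{H}_u$ is the Kullback--Leibler divergence of a block, denoted by $K_u$ for pairs and $K_u'$ for triangles. The Hsu--Robbins theorem~\cite{HR} states that averages of i.i.d.\ variables with finite variance converge completely to their mean. Thus~\eqref{eq:HT} holds, and Theorem~\ref{thm:main} applies to both problems.

A strategy confined to pairs can be simulated by reading one entire pair per step, so $D_u^o(\beta)\ge(1-o(1))\,b/K_u$. Reading entire triangles, at three measurements each, gives $D_u(\beta)\le(3+o(1))\,b/K_u'$. The limit superior of the ratio is therefore at most $3K_u/K_u'$. Here $K_u$ does not depend on $\eta$, while
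\[
K_0'=\frac12\sum_\mu\big(\mu-1-\log\mu\big)\ ,\qquad K_1'=\frac12\sum_\mu\big(\mu^{-1}-1+\log\mu\big)\ ,
\]
with $\mu$ ranging over the three eigenvalues of a triangle. As $\eta\to0$ we have $1-2r\to0$, so both $K_0'$ and $K_1'$ tend to infinity. A sufficiently small $\eta$ proves the claim. \qed

\end{document}
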